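\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[a4paper,text={16cm,23.5cm},centering]{geometry}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fn}{\mathbb{F}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\Gd}{\dot{\mathbf{G}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemmaA}{Lemma}
\newtheorem{theoremA}{Theorem}
\renewcommand{\thelemmaA}{A.\arabic{lemmaA}}
\renewcommand{\thetheoremA}{A.\arabic{theoremA}}

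\title{\textbf{\Large Minimax rates and the exact tail condition\\ for almost goodness-of-fit in $\mathrm{L}^1$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how accurately the almost goodness-of-fit problem of Ba\'illo and C\'arcamo,
\[
H_0:\|F-G(\bt_F)\|_1\ge\epsilon\quad\text{vs}\quad H_1:\|F-G(\bt_F)\|_1<\epsilon,
\]
can be solved for a fixed margin $\epsilon$ and a model with finite mean. The optimal rate is a sum of the sampling errors on the dyadic levels of the tails of the model, in which the $i$-th largest error is divided by $\sqrt{\log(ei)}$. The lower bound applies to all tests, provided that the estimating function has finite non-singular covariance under the model. A bias-corrected statistic attains it when the model is smooth, the parameter is estimated at rate $n^{-1/2}$, and the data have finite variance or tails dominated by those of the model. For models with finite variance we obtain a necessary and sufficient condition for root-$n$ estimation of the distance. It lies strictly between finite variance and the Lorentz condition $\mathcal L^{2,1}$ behind the existing bootstrap tests. The minimax gain over the empirical distance is at most of order $\sqrt{\log\log n}$, and this order is reached for Student's $t_2$.
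\end{abstract}

\noindent\textit{Keywords:} {\small Bias correction; Equivalence test; Lorentz spaces; Minimax lower bound; Model validation; Wasserstein distance.}

\section{Introduction and motivation}

A classical goodness-of-fit test can discredit a model but cannot endorse it. Equivalence tests reverse the hypotheses, so that a rejection is evidence that the population is close to the model; see \citet{MC} and \citet{BH}. \citet{BC} developed this idea for general parametric families under the name \textit{almost goodness-of-fit} (AGoF). Given a sample from a variable $X$ with distribution function (cdf) $F$, they test
\begin{equation}\label{test}
H_0:\|F-G(\bt_F)\|_p\ge\epsilon\quad\text{vs}\quad H_1:\|F-G(\bt_F)\|_p<\epsilon,
\end{equation}
where $G(\bt_F)$ is the member of the family selected by an M-estimator $\hat\bt_n$. They prove a root-$n$ limit law for the empirical distance $\|\Fn-G(\hat\bt_n)\|_p$ and base two bootstrap tests on it. The limit law needs a tail condition, which for $p>1$ follows from a finite variance. For $p=1$, the case most sensitive to the tails, the norm is the Wasserstein distance and the condition is the stronger Lorentz condition $X\in\mathcal L^{2,1}$, that is,
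\begin{equation}\label{lorentz}
\int_0^\infty\sqrt{\P(|X|>t)}\dd t<\infty .
\end{equation}

In this paper we ask whether \eqref{lorentz} belongs to the testing problem or only to the statistic. Earlier work suggests two different answers. On the one hand, $\sqrt n\,\|\Fn-F\|_1$ is bounded in probability if and only if \eqref{lorentz} holds \citep[Thm.~2.1]{dBGM}. On the other hand, \citet[Thms.~2.1 and 2.2]{dBGLR} obtain a limit law under finite variances when the empirical distance is centred at its expectation, and use \eqref{lorentz} only to centre it at the true distance. One might therefore hope that a bias correction makes a finite variance sufficient.

We show that the threshold lies strictly between the two. Suppose, for instance, that the tails of the model are asymptotic to
\[
t^{-2}(\log t)^{-2}(\log\log t)^{-2\beta},\qquad \beta\ge0 .
\]
The variance is always finite, and \eqref{lorentz} holds exactly when $\beta>1$. Root-$n$ estimation of the distance turns out to be possible exactly when $\beta>1/2$. This is a consequence of a formula for the minimax rate, valid up to constants, that asks for no regularity of the tails and allows estimated parameters.

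The minimax results for Wasserstein distances in \citet{NWR} and \citet{KW} concern bounded supports, where the rate for the $\mathrm L^1$-distance on the line is $n^{-1/2}$. \citet{SH} allow heavy tails, but study the empirical estimator. Our methods come from the estimation of non-smooth functionals. The Fourier correction of the absolute value and the use of priors with matching moments go back to \citet{LNS}; see also \citet{CL} and, for tolerant testing, \citet{KMWB}. The closest result we know is due to \citet{JHW}. For the $\ell^1$-distance to a known probability vector $(q_i)$ they obtain the rate $\sum_i\min\{q_i,\sqrt{q_i/(n\log n)}\}$, under conditions that keep this rate polynomially slower than $n^{-1/2}$. Our question concerns the transition to the rate $n^{-1/2}$. There are only $\log_2n$ effective coordinates, they are dependent, and each receives a discount determined by its rank.

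In Section~\ref{S2} we state the problem and define the rate and the corrected statistic. Section~\ref{S3} contains the lower and upper bounds, the condition for root-$n$ behaviour, and a comparison with the two bootstrap tests. Section~\ref{S4} gives examples. All proofs are in the Appendix.

\section{Separation rates for almost goodness-of-fit}\label{S2}

From now on $p=1$ and all distributions have finite mean. We identify a cdf with its probability measure. The letter $C$ denotes universal constants.

\subsection{The model framework}

Let $X_1,\dots,X_n$, $n\ge2$, be a sample from $F$ with empirical cdf $\Fn$. The model is $\{G(\bt):\bt\in\Theta\}$, with $\Theta\subset\R^k$ open, and comes with estimating functions $\bpsi_{\bt}:\R\to\R^k$ such that $\int\bpsi_{\bt}\dd G(\bt)=\mathbf 0$. As in \citet{BC}, $\bt_F$ is the root of $\int\bpsi_{\bt}\dd F=\mathbf 0$, which is taken to be unique, and $\hat\bt_n$ is its estimator. The case $k=0$, a completely specified cdf, is allowed. We write
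\[
d(F)=\|F-G(\bt_F)\|_1 .
\]
The first two assumptions below are taken from that paper and are used for upper bounds. The third concerns a fixed member $G_0=G(\bt_0)$ of the model and is used for lower bounds.

\medskip\noindent\textbf{Assumption 1:} There is an integrable $\Gd:\R\to\R^k$ such that $\|G(\bt_F+\mathbf h)-G(\bt_F)-\Gd^T\mathbf h\|_1=o(\|\mathbf h\|)$ as $\mathbf h\to\mathbf 0$.

\medskip\noindent\textbf{Assumption 2:} $\sqrt n(\hat\bt_n-\bt_F)=n^{-1/2}\sum_{i=1}^n\mathbf l(X_i)+o_\P(1)$, where $\mathbf l(X)$ is centred and square integrable.

\medskip\noindent\textbf{Assumption 3:} $G_0$ is not a point mass, and the matrix $\int\bpsi_{\bt_0}\bpsi_{\bt_0}^T\dd G_0$ is finite and non-singular.

\subsection{The margin and the separation radius}

Fix $\epsilon>0$, $\alpha\in(0,1/2)$ and a class $\cF$ of cdf's. The \textit{separation radius} $\delta_n^*(\cF)$ is the infimum of the $\delta>0$ for which some test of \eqref{test} has level $\alpha$ on $\{F\in\cF:d(F)\ge\epsilon\}$ and power at least $1-\alpha$ on $\{F\in\cF:d(F)\le\epsilon-\delta\}$.

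The difficult populations depart from the model in the centre and follow it in the tails. We call $F_0\ne G_0$ an \textit{anchor} if
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\bt_{F_0}=\bt_0$;
\item $F_0(t)=G_0(t)$ for all large $|t|$;
\item $G_0$ has a bounded density with respect to $F_0$.
\end{enumerate}
Our lower bounds hold within the neighbourhoods
\[
\cN(F_0,\eta)=\bigl\{F:\ \bt_F=\bt_0,\ \ F\ll F_0,\ \ |\mathrm dF/\mathrm dF_0-1|\le\eta\bigr\},\qquad 0<\eta<1 .
\]
Anchors are available at every margin that is exceeded by some population with parameter $\bt_0$.

\begin{proposition}\label{P1}
Let Assumption 3 hold. If $\bt_{F_1}=\bt_0$ and $0<\epsilon<d(F_1)$ for some $F_1$, then there is an anchor $F_0$ with $d(F_0)=\epsilon$.
\end{proposition}

\subsection{A measure of the weight of the tails}

For a finite or infinite sequence $x$, consider the norm
\[
\|x\|_\star=\sup\sum_{i\ge1}\frac{|x_{j_i}|}{\sqrt{\log(ei)}},
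\]
where the supremum is over all lists of distinct indices $j_1,j_2,\dots$ If $x$ is finite or tends to zero, it is attained by the decreasing rearrangement $x_1^\downarrow\ge x_2^\downarrow\ge\cdots$ of $|x|$.

For a cdf $G$, let $q=q_G=\min\{G,1-G\}$ and define
\[
I_j=\{t:2^{-j-1}<q(t)\le2^{-j}\},\qquad a_j=\int_{I_j}\sqrt{q(t)}\dd t,\qquad \Lambda(G)=\|(a_j)_{j\ge1}\|_\star .
\]
The cdf $G$ satisfies \eqref{lorentz} if and only if $\sum_j a_j<\infty$. This will be replaced by $\Lambda(G)<\infty$.

With $n$ observations, the levels beyond $J=\lfloor\log_2n\rfloor$ are merged. Put $A_j=I_j$ for $j<J$ and $A_J=\{q\le2^{-J}\}$, and let
\[
m_n(x)=\min\{x,\sqrt{x/n}\},\qquad w_j=\int_{A_j}m_n(q(t))\dd t,\quad 1\le j\le J .
\]
The two rates to be compared are
\begin{equation}\label{rates}
s_n(G)=\sum_{j=1}^Jw_j\qquad\text{and}\qquad r_n(G)=\|w\|_\star=\sum_{i=1}^J\frac{w_i^\downarrow}{\sqrt{\log(ei)}} .
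\end{equation}
The first is the order of $\E\|\Fn-G\|_1$ when sampling from $G$ \citep[Thm.~3.5]{BL}, and it tends to zero by dominated convergence. Clearly,
\begin{equation}\label{gain}
s_n(G)/\sqrt{\log(eJ)}\le r_n(G)\le s_n(G).
\end{equation}
Moreover, $w_j=a_j/\sqrt n$ for $j<J$, and $w_J\le\sum_{j\ge J}2^{-j/2}a_j\le Cn^{-1/2}\sup_{j\ge J}a_j$. Hence
\begin{equation}\label{rLambda}
\|(a_1,\dots,a_{J-1})\|_\star\le\sqrt n\,r_n(G)\le C\Lambda(G).
\end{equation}
Thus $\sqrt n\,r_n(G)$ is bounded if $\Lambda(G)<\infty$ and tends to infinity otherwise. It stays away from zero unless $G$ is a point mass.

\subsection{The corrected statistic}

For $\tau\ge1$ we use the even function
\[
b_\tau(y)=\frac2\pi\int_0^\tau\frac{e^{\omega^2/2}-1}{\omega^2}\cos(\omega y)\dd\omega .
\]
If $Y\sim N(x,1)$, then $|Y|-b_\tau(Y)$ estimates $|x|$ with bias at most $1/\tau$, but its variance grows quickly with $\tau$. We therefore correct the heavy levels lightly and the light levels strongly.

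\medskip\noindent\textbf{Step 1.} Given $G$, let $\nu_j$ be the rank of $w_j$ among $w_1,\dots,w_J$ in decreasing order, with ties broken by the index. For $j<J$, put
\[
N_j=\min\{\nu_j,2^{J-j}\},\qquad \tau_j^2=1+\tfrac12\log N_j .
\]

\noindent\textbf{Step 2.} With $h(t)=\sqrt{G(t)(1-G(t))/n}$, define
\[
B_n(t;G)=h(t)\,b_{\tau_j}\!\left(\frac{\Fn(t)-G(t)}{h(t)}\right),\qquad t\in A_j,\ j<J,
\]
and $B_n(t;G)=0$ on $A_J$. The corrected distance to $G$ is
\[
D_n(G)=\|\Fn-G\|_1-\int B_n(t;G)\dd t .
\]

\noindent\textbf{Step 3.} Round each coordinate of $\hat\bt_n$ down to a multiple of $n^{-1/2}$, call the result $\tilde\bt_n$, and set
\[
\hat D_n=\|\Fn-G(\hat\bt_n)\|_1-\int B_n(t;G(\tilde\bt_n))\dd t .
\]
The integral is omitted if $\tilde\bt_n\notin\Theta$. The rounding is Le Cam's discretization device \citep[Sec.~5.7]{vdV}, and it avoids splitting the sample.

\section{Optimal rates with estimated parameters}\label{S3}

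\subsection{The lower bound}

In the first theorem a test is any measurable $\phi:\R^n\to[0,1]$, the probability of rejecting $H_0$. It may depend on $\bt_0$ and $F_0$.

\begin{theorem}\label{T1}
Let Assumption 3 hold, let $F_0$ be an anchor with $d(F_0)=\epsilon$, and let $\eta,\gamma\in(0,1)$. There is $c>0$, not depending on $n$, such that for all large $n$ and every test $\phi$,
\[
\sup_{\substack{F\in\cN(F_0,\eta)\\ d(F)\ge\epsilon}}\E_F\,\phi\ +\sup_{\substack{F\in\cN(F_0,\eta)\\ d(F)\le\epsilon-c\,r_n(G_0)}}\E_F(1-\phi)\ \ge\ 1-\gamma .
\]
\end{theorem}

The limit theorems of \citet{BC} concern a fixed $F$. The same obstruction applies to statements of that kind.

\begin{corollary}\label{C1}
Let Assumption 3 hold, let $F_0$ be an anchor and let $\eta\in(0,1)$. For any statistics $T_n$ and any $\delta_n=o(r_n(G_0))$, there is a fixed $F\in\cN(F_0,\eta)$ such that $\P_F(|T_n-d(F)|>\delta_n)>1/3$ for infinitely many $n$.
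\end{corollary}

\subsection{The upper bound}

The sampling distribution enters the risk bound through the error of its sample mean,
\[
\rho_n(F)=\E_F|\bar X_n-\E_FX| .
\]
This is at most $\sqrt{\Var_F(X)/n}$. Part (c) below covers infinite variances.

\begin{theorem}\label{T2}
Let $F$ and $G$ have finite means and let $n\ge2$.
\begin{enumerate}[label=(\alph*)]
\item We have
\[
\E_F\bigl|D_n(G)-\|F-G\|_1\bigr|\le C\{r_n(G)+\rho_n(F)\}.
\]
The uncorrected statistic $\|\Fn-G\|_1$ satisfies the same bound with $s_n(G)$ in place of $r_n(G)$.
\item Let $M,L>0$. Suppose that the closed ball with centre $\bt_F$ and radius $(M+\sqrt k)/\sqrt n$ lies in $\Theta$, and that on this ball
\begin{equation}\label{lip}
\|G(\bt)-G(\bt_F)\|_1\le L\|\bt-\bt_F\| .
\end{equation}
Then, with a constant depending only on $M$ and $k$,
\[
\E_F\Bigl[|\hat D_n-d(F)|\,1_{\{\sqrt n\|\hat\bt_n-\bt_F\|\le M\}}\Bigr]\le C_{M,k}\bigl\{r_n(G(\bt_F))+\rho_n(F)+L/\sqrt n\bigr\}.
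\]
\item If $L\ge1$ and $q_F\le Lq_G$ outside $[-R,R]$, then $\rho_n(F)\le CL\,r_n(G)+R/\sqrt n$.
\end{enumerate}
\end{theorem}

Every $F\in\cN(F_0,\eta)$ satisfies $q_F\le2q_{F_0}$. By parts (a) and (c), the rate in Theorem~\ref{T1} is therefore always sharp. The next result extends this to larger classes, on which $\bt_F$ is unknown.

\begin{corollary}\label{C2}
Let Assumption 3 hold and let $\cF\supset\cN(F_0,\eta)$ for an anchor with $d(F_0)=\epsilon$. Suppose that, uniformly over $F\in\cF$,
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item \eqref{lip} holds with a fixed $L$ on a ball of fixed radius around $\bt_F$ contained in $\Theta$;
\item $\sqrt n(\hat\bt_n-\bt_F)$ is bounded in probability;
\item $r_n(G(\bt_F))+\rho_n(F)=O(r_n(G_0))$.
\end{enumerate}
Then $\delta_n^*(\cF)\asymp r_n(G_0)$. This rate is attained by the rejection region $\{\hat D_n<\epsilon-C'r_n(G_0)\}$, for a suitable constant $C'$. In particular, $\delta_n^*(\cF)=O(n^{-1/2})$ if and only if $\Lambda(G_0)<\infty$.
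\end{corollary}

By \eqref{gain}, the optimal rate improves on $s_n(G_0)$ by a factor of order at most $\sqrt{\log\log n}$.

\subsection{Root-$n$ behaviour}

We can now state the condition that replaces \eqref{lorentz}. It refers to the model, so it can be checked without knowing the population.

\begin{theorem}\label{T3}
Let $G_0$ have finite variance and satisfy Assumption 3. The following are equivalent.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Lambda(G_0)<\infty$.
\item There are statistics $T_n$ such that $\sqrt n(T_n-d(F))=O_\P(1)$ for every $F$ with finite variance and $\bt_F=\bt_0$.
\end{enumerate}
If (i) holds and such an $F$ satisfies Assumptions 1 and 2, then $\sqrt n(\hat D_n-d(F))=O_\P(1)$. If, in addition, $\{t:0<F(t)=G_0(t)<1\}$ has Lebesgue measure zero, then
\begin{equation}\label{clt}
\sqrt n(\hat D_n-d(F))\to_{\mathrm w}N\bigl(0,\E_F\Upsilon(X)^2\bigr),
\end{equation}
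where $\Upsilon(x)=\int\sgn(F(t)-G_0(t))\{1_{\{x\le t\}}-F(t)-\Gd(t)^T\mathbf l(x)\}\dd t$.
\end{theorem}

The limit in \eqref{clt} is the one that \citet{BC} obtain for the empirical distance under \eqref{lorentz}, so the correction adds no asymptotic variance. The limit can be estimated by subsampling, which is consistent for any root-$n$ statistic with a continuous limit law when the subsample size tends to infinity and is $o(n)$ \citep[Thm.~2.1]{PR}. Let $\hat Q(\alpha)$ be the resulting $\alpha$-quantile. Whenever \eqref{clt} holds with positive variance, the probability of $\{\hat D_n<\epsilon+\hat Q(\alpha)/\sqrt n\}$ tends to $0$, $\alpha$ or $1$ according as $d(F)$ is larger than, equal to or smaller than $\epsilon$.

\subsection{The two bootstrap tests}

Write $\hat d_n=\|\Fn-G(\hat\bt_n)\|_1$. Let $\epsilon^{*(\alpha)}$ and $\sigma_{\rm boot}$ be the $\alpha$-quantile and the standard deviation of the bootstrap law of $\|\Fn^*-G(\hat\bt_n^*)\|_1$, and let $z_\alpha<0$ be the standard normal $\alpha$-quantile. The tests of \citet{BC} reject $H_0$ when
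\[
2\hat d_n-\epsilon^{*(\alpha)}<\epsilon\quad\text{(Bootstrap 1)},\qquad \hat d_n-\sigma_{\rm boot}z_\alpha<\epsilon\quad\text{(Bootstrap 2)}.
\]
The first contains an implicit bias correction, but this does not change the rate.

\begin{proposition}\label{P2}
Let $G_0$ not be a point mass and suppose that $r_n(G_0)=o(s_n(G_0))$. Let the sample come from an anchor $F_0$ for which Assumptions 1 and 2 hold and $\sqrt n(\hat\bt_n^*-\hat\bt_n)=O_\P(1)$. Then the power of both tests at the margin $d(F_0)+s_n(G_0)/10$ tends to zero, although $\hat D_n-d(F_0)=O_\P(r_n(G_0))$.
\end{proposition}

The condition $r_n=o(s_n)$ holds whenever $q_{G_0}(t)=O(t^{-2})$ and $G_0$ violates \eqref{lorentz}. Indeed, the $a_j$ are then bounded, $\sqrt n\,s_n\to\infty$, and $r_n\le i\|w\|_\infty+s_n/\sqrt{\log(ei)}$ for every $i$. This covers every $G_0$ with finite variance outside $\mathcal L^{2,1}$.

\section{Some examples}\label{S4}

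\subsection*{\sl A location model and a bound on the variance}

Let $G(x;\theta)=G_0(x-\theta)$, where $G_0$ is centred with variance $\sigma_0^2\in(0,\infty)$, and let $\hat\theta_n=\bar X_n$. Take for $\cF$ all cdf's with variance at most $\sigma^2$, where $\sigma>\sigma_0$, and let $0<\epsilon<\int|x|\dd G_0$.

Move a fraction $\lambda<1$ of the mass of $G_0$ in $[-R,R]$ to its barycentre. For large $R$ and a suitable $\lambda$, this gives an anchor $F_0$ with $d(F_0)=\epsilon$. The members of $\cN(F_0,\eta)$ have variance at most $(1+\eta)\sigma_0^2$, so they lie in $\cF$ for small $\eta$. Conditions (i)--(iii) of Corollary~\ref{C2} follow from translation invariance and Chebyshev's inequality. Hence $\delta_n^*(\cF)\asymp r_n(G_0)$.

\subsection*{\sl A specified distribution and a bound on the tails}

Let $k=0$, let $G_0$ have finite mean, and take $\cF=\{F:q_F\le2q_{G_0}\}$ and $0<\epsilon<\int q_{G_0}$. The same construction, with the mass moved to a median of $G_0$, gives an anchor with $d(F_0)=\epsilon$ and $q_{F_0}\le q_{G_0}$. By Theorem~\ref{T2}(c) and Corollary~\ref{C2}, again $\delta_n^*(\cF)\asymp r_n(G_0)$.

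\subsection*{\sl Tails of index two}

Let $G_0$ be continuous, either symmetric or supported on $[0,\infty)$, with
\[
1-G_0(t)\sim c\,t^{-2}(\log t)^{-2\beta_1}(\log\log t)^{-2\beta_2},\qquad \beta_1,\beta_2\ge0 .
\]
Its upper $2^{-j}$-quantile is asymptotic to a multiple of $2^{j/2}j^{-\beta_1}(\log j)^{-\beta_2}$. Therefore $a_j\asymp j^{-\beta_1}(\log j)^{-\beta_2}$ for large $j$, and summation in \eqref{rates} gives Table~\ref{tab}. The variance is finite in every row but the first. Condition \eqref{lorentz} holds only in the last row, whereas the rate $n^{-1/2}$ is attainable in the last three.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
Tail & Empirical: $\sqrt n\,s_n$ & Optimal: $\sqrt n\,r_n$\\ \hline
$\beta_1=\beta_2=0$ (Student $t_2$) & $\log n$ & $\log n/\sqrt{\log\log n}$\\
$1/2<\beta_1<1$, $\beta_2=0$ & $(\log n)^{1-\beta_1}$ & $(\log n)^{1-\beta_1}/\sqrt{\log\log n}$\\
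$\beta_1=1$, $\beta_2<1/2$ & $(\log\log n)^{1-\beta_2}$ & $(\log\log n)^{1/2-\beta_2}$\\
$\beta_1=1$, $\beta_2=1/2$ & $\sqrt{\log\log n}$ & $\log\log\log n$\\
$\beta_1=1$, $1/2<\beta_2<1$ & $(\log\log n)^{1-\beta_2}$ & $1$\\
$\beta_1=1$, $\beta_2=1$ & $\log\log\log n$ & $1$\\
$\beta_1=1$, $\beta_2>1$ & $1$ & $1$\\ \hline
\end{tabular}
\caption{Orders of the two rates for tails of index two.}\label{tab}
\end{table}

\section{Discussion}

The Lorentz condition is exact for the convergence of the empirical process in $\mathrm L^1$, but the AGoF problem concerns a single functional of that process and needs less. For models with finite variance, the summability of the weights $a_j$ can be relaxed to that of $a_i^\downarrow/\sqrt{\log(ei)}$, and no further. The obstruction persists when the parameter is known and the density of the population is known to within one percent.

The gains are iterated logarithms. They mark the limits of the method, and we make no claim about their size in finite samples. The constants in the lower bound depend on the anchor, so margins that shrink with $n$ are not covered by it. Sharp constants, and the consistency of the ordinary bootstrap for $\hat D_n$, are left open.

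\section*{Appendix (Proofs of the mathematical results)}

We use four published inequalities. Throughout, $Z$ is standard normal.
\begin{enumerate}[label=(I\arabic*),itemsep=0pt]
\item If $V$ is a function of independent variables and $V_i$ is obtained by replacing the $i$-th one with an independent copy, then $\Var V\le\frac12\sum_i\E(V-V_i)^2$ (Efron--Stein; see \citealp[Thm.~3.1]{BLM}).
\item For martingale differences $\xi_i$, $\E|\sum\xi_i|\le C\,\E(\sum\xi_i^2)^{1/2}$ \citep{Davis}.
\item For independent centred $\xi_i$, also $\E(\sum\xi_i^2)^{1/2}\le C\,\E|\sum\xi_i|$ (Marcinkiewicz--Zygmund; see \citealp[Sec.~10.3]{CT}).
\item If $V$ is binomial$(n,p)$ and $f$ is $1$-Lipschitz, then $|\E f(V)-\E f(np+\sqrt{np(1-p)}\,Z)|\le1$ \citep{Gold}.
\end{enumerate}

The first lemma serves both the lower and the upper bound.

\begin{lemmaA}\label{Lnorm}
Let $x\in[0,\infty)^J$ have ranks $\nu_1,\dots,\nu_J$ in decreasing order, and let $0\le y\le x$. Then
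\[
\sum_j\nu_j^{1/2}y_j^2\le C\|y\|_\infty^{1/4}\|x\|_\star^{7/4},\qquad
\sum_{j:\ \nu_j\ge2^{J-j}}y_j\le C\|y\|_\infty^{1/2}\|x\|_\star^{1/2}.
\]
\end{lemmaA}

\begin{proof}
By monotonicity, $x_i^\downarrow\le\|x\|_\star\sqrt{\log(ei)}/i$. For the first sum use $y_j^2\le\|y\|_\infty^{1/4}x_j^{7/4}$ and $\sum_ii^{-5/4}\log(ei)<\infty$. In the second, $y_j\le(\|y\|_\infty\,x^\downarrow_{2^{J-j}})^{1/2}$, and $\sum_{m\ge0}2^{-m/2}(m+1)^{1/4}<\infty$.
\end{proof}

Pairs of priors like the following are usually obtained by duality \citep{LNS,CL}. We construct them explicitly because we also need the bound on their second moment.

\begin{lemmaA}\label{Lmom}
For every integer $K\ge1$ there are symmetric variables $Y_0,Y_1$ with values in $[-K,K]$ and equal moments up to order $2K$, such that $\E Y_0^2\le K$ and $\E|Y_0|-\E|Y_1|\ge1/40$.
\end{lemmaA}

\begin{proof}
Lagrange interpolation at $-K,\dots,K$ gives $\frac12\{P(\frac12)+P(-\frac12)\}=\sum_{|i|\le K}\ell_iP(i)$ for every polynomial $P$ of degree at most $2K$, where
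\[
\ell_i=\ell_0\,\frac{(-1)^{i-1}}{4i^2-1}\,\frac{\binom{2K}{K+i}}{\binom{2K}{K}},\qquad \ell_0=\prod_{i=1}^K\Bigl(1-\frac1{4i^2}\Bigr)\le\frac34 .
\]
So the symmetric signed measure $\mu=\frac12(\delta_{1/2}+\delta_{-1/2})-\sum_i\ell_i\delta_i$ annihilates these polynomials. Since $\sum_{i\in\mathbb Z}|4i^2-1|^{-1}=2$, its positive and negative parts have a common mass in $[1,5/4]$. Also $\int x^2\dd|\mu|\le1/4+K/2\le K$.

The sum $\sum_i\ell_i|i|$ is twice an alternating sum with decreasing terms, so it is at most $2\ell_1=\frac23\ell_0K/(K+1)$. This equals $1/4$ if $K=1$, and is at most $\frac23\cdot\frac{45}{64}=\frac{15}{32}$ otherwise. Thus $\int|x|\dd\mu\ge1/32$. Take for the laws of $Y_0$ and $Y_1$ the normalized positive and negative parts of $\mu$.
\end{proof}

In the next three proofs we write $G=G_0$ and $\bPsi=(1,\bpsi_{\bt_0}^T)^T$. By Assumption 3, the matrix $\int_\Omega\bPsi\bPsi^T\dd G$ is invertible for $\Omega=\{x:|x|\le R,\ \|\bPsi(x)\|\le R\}$ and $R$ large. The function $\bv=(\int_\Omega\bPsi\bPsi^T\dd G)^{-1}\bPsi1_\Omega$ is bounded, vanishes outside $[-R,R]$, and satisfies
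\begin{equation}\label{dual}
\int\bPsi\bv^T\dd G=\mathbf I .
\end{equation}
It allows us to perturb a distribution without changing its mass or its parameter.

\begin{proof}[Proof of Proposition~\ref{P1}]
Consider the signed measures
\[
\mu_m=1_{[-m,m]}\cdot(F_1-G)-\Bigl(\bv^T\!\int_{[-m,m]}\bPsi\dd(F_1-G)\Bigr)\cdot G .
\]
They have compact support and, by \eqref{dual}, annihilate $\bPsi$. The inner integral tends to zero. Hence $\mu_m\ge-(1+o(1))G$, and $\mu_m(-\infty,t]\to F_1(t)-G(t)$ for every $t$. By Fatou's lemma, $\lambda_m=\epsilon/\int|\mu_m(-\infty,t]|\dd t$ satisfies $\limsup\lambda_m<1$. For large $m$, $F_0=G+\lambda_m\mu_m$ is the required anchor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
We may assume that $\eta\le1/2$ and that $F_0(t)=G(t)$ for $|t|>R$. Let $g=\mathrm dG/\mathrm dF_0\le\bar g$, with $\bar g\ge1$. The constants $C_0,C_1,C_2$ depend only on $G$, $\bPsi$ and $F_0$, and $C_0$ may change from line to line.

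\medskip\noindent\textit{Step 1: one perturbation for each level.}
Let $z_j(x)=\min\{4x-1,1,2-x\}_+$ for $j<J$, and $z_J(x)=\min\{2x,1,2-x\}_+$. Define
\[
\chi_j(s)=(2^jn)^{-1/2}z_j\bigl(2^j\min\{s,1-s\}\bigr),\quad s\in[0,1],\qquad \Delta_j=\chi_j\circ G .
\]
We have $z_j=1$ on $[1/2,1]$, $z_J(x)=2x$ on $[0,1/2]$, and $z_j(x)\le\min\{2x,\sqrt{2x}\}$. As $n/2<2^J\le n$, it follows that
\begin{equation}\label{Delta}
m_n(q)1_{A_j}\le\Delta_j\le2m_n(q).
\end{equation}
Further, $|\chi_j'|\le4\sqrt{2^j/n}\le4\cdot2^{-(J-j)/2}$ and $\int_0^1(\chi_j')^2\le64/n$. Put $W_j=\|\Delta_j\|_1$ and $r=\|W\|_\star$. By \eqref{Delta}, $r\ge r_n(G)$, so it suffices to prove the theorem with $r$ in place of $r_n(G)$.

Let $U$ be uniform on $(0,1)$ and $f_j(x)=\E[\chi_j'(U)\mid G^{-1}(U)=x]$. Then $\int_{(-\infty,t]}f_j\dd G=\Delta_j(t)$. Set
\[
\bc_j=\int\bPsi f_j\dd G,\qquad \tilde f_j=f_j-\bv^T\bc_j .
\]
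The first coordinate of $\bc_j$ is zero, and $\int\bPsi\tilde f_j\dd G=\mathbf 0$. By the Cauchy--Schwarz inequality,
\[
\|\bc_j\|^2\le\frac{64}n\,\E\bigl[\|\bPsi(G^{-1}(U))\|^2\,1_{\{\chi_j(U)>0\}}\bigr].
\]
In particular, $\int\tilde f_j^2\dd G\le C_0/n$.

Call $S\subset\{1,\dots,J\}$ \textit{separated} if the sets $\{\chi_j>0\}$, $j\in S$, are disjoint. Singletons are separated, and so are subsets of $\{1,\dots,J-1\}$ contained in one residue class modulo 3. For a separated $S$,
\begin{equation}\label{sep}
\sum_{j\in S}\|\bc_j\|^2\le\frac{C_0}n,\qquad \sum_{j\in S}W_j\le2s_n(G),\qquad \sum_{j\in S}\Delta_j\le\frac1{\sqrt n}.
\end{equation}
For such an $S$, $u\in\R^S$ and $\lambda\ge0$, consider the measure
\[
F_{u,\lambda}=(1-\lambda)F_0+\lambda G+\Bigl(\sum_{j\in S}u_j\tilde f_j\Bigr)\cdot G .
\]
It has mass one and annihilates $\bpsi_{\bt_0}$. Let $0<\kappa\le\eta/(8\bar g)$, and call $(u,\lambda)$ \textit{admissible} if
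\[
u_j^2\le\kappa^2\min\{J,2^{J-j}\}\quad(j\in S),\qquad 0\le\lambda\le n^{-1/2}+2s_n(G)/\epsilon .
\]
Then $|\sum_ju_jf_j|\le4\kappa$ by disjointness, and so
\[
|\mathrm dF_{u,\lambda}/\mathrm dF_0-1|\le\bar g\lambda+4\bar g\kappa+C_0J^{3/2}/\sqrt n .
\]
Hence, for large $n$, all admissible $F_{u,\lambda}$ belong to $\cN(F_0,\eta)$.

\medskip\noindent\textit{Step 2: the distance to the model.}
We have
\[
F_{u,\lambda}(t)-G(t)=(1-\lambda)(F_0(t)-G(t))+\sum_ju_j\Delta_j(t)-\int_{(-\infty,t]}\bv^T\dd G\ \sum_ju_j\bc_j .
\]
The first and third terms vanish for $|t|>R$; for the third we use \eqref{dual} and the zero first coordinate of $\bc_j$. Since the $\Delta_j$ are positive on disjoint sets,
\[
\Bigl|d(F_{u,\lambda})-(1-\lambda)\epsilon-\sum_jW_j|u_j|\Bigr|\le2\int_{-R}^R\sum_j|u_j|\Delta_j(t)\dd t+C_0\Bigl\|\sum_ju_j\bc_j\Bigr\| .
\]
Let the $u_j$ be independent and symmetric with $\E u_j^2\le1$. Then \eqref{sep} yields
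\begin{equation}\label{conc}
\E\Bigl|d(F_{u,\lambda})-(1-\lambda)\epsilon-\sum_jW_j\E|u_j|\Bigr|\le\frac{C_0}{\sqrt n}+\Bigl(\sum_jW_j^2\Var|u_j|\Bigr)^{1/2}.
\end{equation}

\medskip\noindent\textit{Step 3: changing the law of one coordinate.}
Fix admissible values of $\lambda$ and of all coordinates except $u_j$, and let $F'$ correspond to $u_j=0$. Then $F'\ge F_0/2\ge G/(2\bar g)$ as measures. So $\xi=\tilde f_j\,\mathrm dG/\mathrm dF'$ satisfies $\int\xi\dd F'=0$ and $\int\xi^2\dd F'\le C_1/n$, where we take $C_1\ge\bar g$. The likelihood ratio of the sample with respect to $F'$ is
\[
\prod_{i=1}^n(1+u_j\xi(X_i))=\sum_{m=0}^nu_j^m\sigma_m,
\]
with $\sigma_m$ the elementary symmetric polynomials in the $\xi(X_i)$. Under $F'$ these are orthogonal and $\E\sigma_m^2\le C_1^m/m!$.

Take two laws for $u_j$ on admissible values in $[-\kappa\sqrt K,\kappa\sqrt K]$, with equal moments of all orders less than $K$. The squared $\mathrm L^2$-distance between the two averaged likelihood ratios is at most
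\[
4\sum_{m\ge K}\frac{(C_1\kappa^2K)^m}{m!}\le4\sum_{m\ge K}(eC_1\kappa^2)^m .
\]
With $C_2=\sqrt{2eC_1}$ and $C_2\kappa\le1$, the two laws of the sample are therefore within total variation distance
\begin{equation}\label{tv}
(C_2\kappa)^K .
\end{equation}
We now fix $\kappa$ so small that also $\sum_{K\ge1}(eC_2\kappa)^K\le\gamma/2$.

\medskip\noindent\textit{Step 4: the priors.}
A small $\zeta>0$ and then a large $L$ will be chosen, independently of $n$. For each $n$, one of three cases occurs.

\smallskip\noindent\textit{Case A: $r\le L/\sqrt n$.} Compare $F_0$ with $F_{0,\lambda}$ for $\lambda=\kappa/\sqrt n$. Step 3 applies with $F'=F_0$, $\xi=(g-1)/\sqrt n$ and $K=1$, so the laws of the sample are within total variation $\gamma/2$. Since $d(F_{0,\lambda})=(1-\lambda)\epsilon\le\epsilon-\kappa\epsilon r/L$, the conclusion holds with $c=\kappa\epsilon/L$.

\smallskip
In the other two cases we construct product priors $\pi_0,\pi_1$ for $u$, and write $M_i=\sum_jW_j\E_{\pi_i}|u_j|$.

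\smallskip\noindent\textit{Case B: $r>L/\sqrt n$ and $W_j\ge\zeta r$ for some $j$.} Take $S=\{j\}$. Let $u_j=\pm\kappa$ with equal probabilities under $\pi_0$, and $u_j=0$ under $\pi_1$. Then $M_0-M_1\ge3\delta$ with $\delta=\kappa\zeta r/3$, and the last term of \eqref{conc} is zero. By \eqref{tv} with $K=1$, the two mixtures are within total variation $\gamma/2$.

\smallskip\noindent\textit{Case C: $r>L/\sqrt n$ and $\|W\|_\infty<\zeta r$.} Let $\nu_j$ now denote the rank of $W_j$. By Lemma~\ref{Lnorm}, the $W_j$ with $\nu_j\ge2^{J-j}$, which include $W_J$, add up to at most $C\zeta^{1/2}r$. This is at most $r/2$ for small $\zeta$. Among the remaining indices, one residue class $S$ modulo 3 satisfies
\[
\sum_{j\in S}W_j/\sqrt{\log(e\nu_j)}\ge r/6 .
\]
For $j\in S$ put $K_j=\lfloor\log(e\nu_j)\rfloor$, so that $1\le K_j\le\nu_j\le\min\{J,2^{J-j}\}$. Under $\pi_i$, let $u_j$ have the law of $\kappa Y_i/\sqrt{K_j}$, with $Y_i$ from Lemma~\ref{Lmom} for $K=K_j$. These values are admissible, $\E u_j^2\le\kappa^2$, and $M_0-M_1\ge3\delta$ with $\delta=\kappa r/720$.

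By Lemma~\ref{Lnorm}, the last term of \eqref{conc} is at most $C\zeta^{1/8}r$. We fix $\zeta$ so that this is at most $\gamma\delta/8$. Finally, pass from $\pi_0$ to $\pi_1$ one coordinate at a time, conditioning on the others. At most $e^K$ indices have $K_j=K$. By \eqref{tv}, the two mixtures are within total variation $\sum_K(eC_2\kappa)^K\le\gamma/2$.

\medskip\noindent\textit{Step 5: conclusion in Cases B and C.}
Fix $L$ so large that $C_0/\sqrt n\le C_0r/L\le\gamma\delta/8$ in both cases. The right-hand side of \eqref{conc} is then at most $\gamma\delta/4$. Choose $\lambda=(M_0-\delta)/\epsilon$, which is admissible by \eqref{sep}. The centring in \eqref{conc} equals $\epsilon+\delta$ under $\pi_0$, and is at most $\epsilon-2\delta$ under $\pi_1$. By Markov's inequality,
\[
\pi_0\{d(F_{u,\lambda})<\epsilon\}\le\gamma/4,\qquad \pi_1\{d(F_{u,\lambda})>\epsilon-\delta\}\le\gamma/4 .
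\]
The two errors of any test between the mixtures add up to at least $1-\gamma/2$. Removing the two exceptional sets leaves at least $1-\gamma$. The theorem follows with $c=\kappa\min\{\epsilon/L,\zeta/3,1/720\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C1}]
We use the classical Baire category argument. Decreasing $\eta$, we may assume that $G\notin\cN=\cN(F_0,\eta)$. With the total variation metric, $\cN$ is complete and $d$ is continuous on it. Indeed, the densities are uniformly bounded, and $\bPsi$ and $|x|$ are $F_0$-integrable. Consequently, the sets
\[
\mathcal U_m=\bigcup_{n\ge m}\bigl\{F\in\cN:\P_F(|T_n-d(F)|>\delta_n)>1/3\bigr\}
\]
are open, and it suffices to show that they are dense.

The elements $(1+f)\cdot F_0$ of $\cN$ with $f$ compactly supported and $\|f\|_\infty<\eta$ are dense. To see this, approximate a general $f$ by
\[
(1-\lambda)\Bigl\{f1_{[-R',R']}-g\,\bv^T\!\int_{[-R',R']}\bPsi f\dd F_0\Bigr\},\qquad g=\mathrm dG/\mathrm dF_0,
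\]
with $\lambda>0$ small and then $R'$ large. Each such element $F'$ is an anchor, and $\cN(F',\eta')\subset\cN$ for all small $\eta'$.

Apply Theorem~\ref{T1} to $F'$, $\eta'$ and $\gamma=1/4$, with the test that rejects when $T_n<d(F')-cr_n(G)/2$. For every large $n$ there is $F\in\cN(F',\eta')$ with $\P_F(|T_n-d(F)|\ge cr_n(G)/2)>1/3$. Since $\delta_n=o(r_n(G))$, the set $\mathcal U_m$ meets $\cN(F',\eta')$. Letting $\eta'\to0$ proves that $\mathcal U_m$ is dense.
\end{proof}

We turn to the upper bounds. For a Borel set $H$, define $w_j^H$ and $a_j^H$ by restricting the integrals in $w_j$ and $a_j$ to $H$, and put $r_n(G,H)=\|w^H\|_\star$. As in \eqref{rLambda}, $\sqrt n\,r_n(G,H)\le C\|a^H\|_\star$. For $j<J$ we have $m_n(q)\ge(2^{j+1}n)^{-1/2}$ on $A_j$, so the Lebesgue measure of $A_j\cap H$ satisfies
\begin{equation}\label{length}
|A_j\cap H|/n\le\sqrt2\cdot2^{-(J-j)/2}\,w_j^H .
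\end{equation}

\begin{lemmaA}\label{Lstab}
For any two cdf's, $r_n(G',H)\le6r_n(G,H)+2\int_H|G'-G|$.
\end{lemmaA}

\begin{proof}
Write $q'=q_{G'}$, so that $|q-q'|\le|G-G'|$. Where $|q-q'|>q'/2$, we have $m_n(q')\le2|G-G'|$. Elsewhere $q$ and $q'$ are within a factor 2. There $m_n(q')\le2m_n(q)$, and the indices of the cells containing the point differ by at most one. Hence the $j$-th weight of $G'$ on $H$ is at most $2(w_{j-1}^H+w_j^H+w_{j+1}^H)+y_j$, where $y_j\ge0$, $\sum y_j\le2\int_H|G'-G|$ and $w_0^H=w_{J+1}^H=0$. Apply the triangle inequality for $\|\cdot\|_\star$.
\end{proof}

Part (a) of the next lemma is a first-moment version of the Efron--Stein bound for the Wasserstein distance in \citet{dBGLR}.

\begin{lemmaA}\label{Lfluct}
\begin{enumerate}[label=(\alph*)]
\item Suppose that $f(X)$ is integrable and that $V(X_1,\dots,X_n)$ changes by at most $|f(x)-f(x')|/n$ when one argument moves from $x$ to $x'$. Then $\E|V-\E V|\le C\,\E|n^{-1}\sum_if(X_i)-\E f(X)|$.
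\item Let $H\subset\bigcup_{j<J}A_j$, with $q_F\le Lq_G$ on $H$. Let $\varphi_t(y)$ be bounded, measurable, and $L_j$-Lipschitz in $y\in[0,1]$ for $t\in A_j$. Then
\[
\Var\int_H\varphi_t(\Fn(t))\dd t\le CL\sum_{j<J}L_j^2(w_j^H)^2 .
\]
\end{enumerate}
\end{lemmaA}

\begin{proof}
(a) Assume $\E f(X)=0$. The Doob martingale of $V$ has increments bounded by $(|f(X_i)|+\E|f(X)|)/n$. By the Cauchy--Schwarz inequality, $\sqrt n\,\E|f(X)|\le\E(\sum f(X_i)^2)^{1/2}$. Now apply (I2) and then (I3).

(b) Let $Q_t$ be one of the half-lines $(-\infty,t]$, $(t,\infty)$ with $F$-probability $q_F(t)$, and put $f(x)=\sum_jL_j\int_{A_j\cap H}1_{\{x\in Q_t\}}\dd t$. Moving one observation from $x$ to $x'$ changes the integral by at most $(f(x)+f(x'))/n$. By (I1), the variance is at most $2\,\E f(X)^2/n$. For $s\in A_i\cap H$ and $t\in A_j\cap H$,
\[
F(Q_s\cap Q_t)\le L\min\{q(s),q(t)\}\le\sqrt2\,L\,2^{-|i-j|/2}\sqrt{q(s)q(t)} .
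\]
Therefore $\E f(X)^2/n\le\sqrt2L\sum_{i,j}2^{-|i-j|/2}L_iw_i^HL_jw_j^H\le CL\sum_jL_j^2(w_j^H)^2$.
\end{proof}

\begin{lemmaA}\label{Lbin}
For $\tau\ge1$,
\begin{equation}\label{kernel}
|b_\tau(y)|+|b_\tau'(y)|\le Ce^{\tau^2/2}/(1+|y|).
\end{equation}
Let $n\hat p$ be binomial$(n,p)$, with $0\le p\le1$, and let $0\le q\le1/2$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $0\le\E|\hat p-q|-|p-q|\le2m_n(q)$.
\item If $q>0$, $h=\sqrt{q(1-q)/n}$ and $Y=(\hat p-q)/h$, then
\[
\bigl|\E\{|\hat p-q|-hb_\tau(Y)\}-|p-q|\bigr|\le h/\tau+Ce^{\tau^2/2}/n .
\]
\item If moreover $p>2q$, then $h\,\E|b_\tau(Y)|\le Ce^{\tau^2/2}/n$.
\end{enumerate}
\end{lemmaA}

\begin{proof}
The functions $(e^{\omega^2/2}-1)/\omega^2$ and $(e^{\omega^2/2}-1)/\omega$ are positive and increasing, and are at most $e^{\tau^2/2}/\tau$ on $(0,\tau]$. So $|b_\tau|$ and $|b_\tau'|$ are at most $e^{\tau^2/2}$. By the second mean value theorem they are also at most $2e^{\tau^2/2}/|y|$. This gives \eqref{kernel}.

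(a) The left inequality is Jensen's. The difference is at most $p+q-|p-q|\le2q$, which settles $q\le1/n$. Let $q>1/n$. If $p\le2q$, the difference is at most $\E|\hat p-p|\le\sqrt{2q/n}$. If $p>2q$, it is at most $\sqrt{(p-q)^2+p/n}-(p-q)\le1/n\le\sqrt{q/n}$.

(b) Put $f(y)=|y|-b_\tau(y)$, $x=(p-q)/h$ and $s=\sqrt{p(1-p)/(q(1-q))}$. From $|y|=\frac2\pi\int_0^\infty(1-\cos\omega y)\,\omega^{-2}\dd\omega$ we get
\begin{equation}\label{b1}
\bigl|\E f(x+Z)-|x|\bigr|=\frac2\pi\Bigl|\int_\tau^\infty\frac{1-e^{-\omega^2/2}}{\omega^2}\cos(\omega x)\dd\omega\Bigr|\le\frac1\tau .
\end{equation}
By (I4) and \eqref{kernel},
\begin{equation}\label{b2}
|\E f(Y)-\E f(x+sZ)|\le Ce^{\tau^2/2}/(nh).
\end{equation}
It remains to replace $s$ by 1. We use the elementary inequality
\begin{equation}\label{peetre}
\frac1{1+|x+y|}\le\frac{1+|y|}{1+|x|}.
\end{equation}
For $v>0$, $\E[Z\sgn(x+vZ)]=\sqrt{2/\pi}\,e^{-x^2/(2v^2)}\le C(1+v)/(1+|x|)$. Together with \eqref{kernel} and \eqref{peetre}, this shows that
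\[
\Bigl|\frac{\mathrm d}{\mathrm dv}\E f(x+vZ)\Bigr|\le Ce^{\tau^2/2}\,\frac{1+v}{1+|x|}.
\]
Now $|\int_1^s(1+v)\dd v|\le\frac32|s^2-1|$, and $|s^2-1|\le|p-q|/(q(1-q))=|x|/(nh)$. Hence
\begin{equation}\label{b3}
|\E f(x+sZ)-\E f(x+Z)|\le Ce^{\tau^2/2}/(nh).
\end{equation}
Add \eqref{b1}, \eqref{b2} and \eqref{b3}, and multiply by $h$.

(c) By \eqref{kernel} and \eqref{peetre}, $\E|b_\tau(Y)|\le Ce^{\tau^2/2}(1+s)/|x|$. Here $1+s\le C\sqrt{p/q}$ and $|x|\ge p/(2h)$. Finally, $h^2/\sqrt{pq}\le1/n$.
\end{proof}

The following local form of Theorem~\ref{T2}(a) is also needed for Theorem~\ref{T3}.

\begin{theoremA}\label{TA}
For all $F$ and $G$ with finite means and every Borel set $H$,
\begin{multline*}
\E_F\Bigl|\int_H\bigl\{|\Fn-G|-B_n(\cdot\,;G)-|F-G|\bigr\}\Bigr|\\
\le C\,r_n(G)^{7/8}r_n(G,H)^{1/8}+C\,\E_F\Bigl|\int_H(\Fn-F)\Bigr| .
\end{multline*}
\end{theoremA}

\begin{proof}
Write $\bar r=r_n(G)^{7/8}r_n(G,H)^{1/8}$, and note that $\|w^H\|_\infty\le r_n(G,H)\le r_n(G)$. At each $t$ we apply Lemma~\ref{Lbin} with $(\hat p,p,q)=(\Fn(t),F(t),G(t))$ if $G(t)\le1/2$, and with the complementary probabilities otherwise. On $A_j$, $j<J$, we have $h\le m_n(q)$ and $e^{\tau_j^2/2}=\sqrt e\,N_j^{1/4}$.

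We first bound the expectation of the integral. By Lemma~\ref{Lbin}(a) on $A_J$ and Lemma~\ref{Lbin}(b) elsewhere, its absolute value is at most
\[
2w_J^H+\sum_{j<J}\frac{w_j^H}{\tau_j}+C\sum_{j<J}N_j^{1/4}\,\frac{|A_j\cap H|}n .
\]
In the first sum, the indices with $\nu_j<2^{J-j}$ have $\tau_j^2\ge\frac12\log(e\nu_j)$, so they contribute at most $\sqrt2\,\|w^H\|_\star$. The others contribute at most $C\bar r$, by Lemma~\ref{Lnorm}. For the second sum, \eqref{length} gives
\begin{equation}\label{small}
\sum_{j<J}N_j^{1/4}\,\frac{|A_j\cap H|}n\le\sqrt2\sum_{j<J}2^{-(J-j)/4}w_j^H\le C\bar r .
\end{equation}

It remains to bound the mean absolute deviation of three terms.
\begin{itemize}
\item[--] For $\int_H|\Fn-G|$, apply Lemma~\ref{Lfluct}(a) with $f(x)=\int_0^x1_H$. This gives $C\,\E|\int_H(\Fn-F)|$.
\item[--] The integral of $B_n$ over $H\cap\{p>2q\}$ has mean absolute value at most $C\bar r$, by Lemma~\ref{Lbin}(c) and \eqref{small}.
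\item[--] On $H\cap\{p\le2q\}$ we have $q_F\le2q_G$. By \eqref{kernel}, Lemma~\ref{Lfluct}(b) and Lemma~\ref{Lnorm}, the integral of $B_n$ over this set has variance at most $C\sum_j\nu_j^{1/2}(w_j^H)^2\le C\bar r^{\,2}$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
(a) Take $H=\R$ in Theorem~\ref{TA}, and note that $\int(\Fn-F)=\E X-\bar X_n$. For the uncorrected statistic, combine Lemmas~\ref{Lbin}(a) and~\ref{Lfluct}(a).

(b) Let $\Gamma_n$ be the set of points of $n^{-1/2}\mathbb Z^k$ in the ball. Its size is bounded in terms of $M$ and $k$. On the event in the statement, $\tilde\bt_n\in\Gamma_n$ and
\begin{align*}
|\hat D_n-d(F)|\le{}&\sum_{\bt\in\Gamma_n}\bigl|D_n(G(\bt))-\|F-G(\bt)\|_1\bigr|\\
&+\|G(\hat\bt_n)-G(\tilde\bt_n)\|_1+\|G(\tilde\bt_n)-G(\bt_F)\|_1 .
\end{align*}
Apply part (a), Lemma~\ref{Lstab} and \eqref{lip}.

(c) Split $\int(\Fn-F)$ into three parts. The interval $[-R,R]$ contributes at most $R/\sqrt n$ to $\rho_n(F)$. On the rest of $A_J$ we have $\E|\Fn-F|\le2q_F\le2\sqrt2\,L\,m_n(q_G)$. The remaining part has variance at most $CL\sum_jw_j^2\le CL\,r_n(G)^2$, by Lemmas~\ref{Lfluct}(b) and~\ref{Lnorm}.
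\end{proof}

\begin{proof}[Proof of Corollary~\ref{C2}]
The lower bound is Theorem~\ref{T1} with $\gamma<1-2\alpha$. For the upper bound, choose $M$ so that $\P_F(\sqrt n\|\hat\bt_n-\bt_F\|>M)\le\alpha/2$ on $\cF$ for large $n$. Recall that $n^{-1/2}=O(r_n(G_0))$. By Theorem~\ref{T2}(b) and Markov's inequality, there is $C'$ with $\P_F(|\hat D_n-d(F)|\ge C'r_n(G_0))\le\alpha$ on $\cF$ for large $n$. The stated region then gives $\delta_n^*(\cF)\le2C'r_n(G_0)$. The last assertion follows from \eqref{rLambda}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Write $G=G_0$. Under (i), Theorem~\ref{T2}(a) and \eqref{rLambda} give (ii) with $T_n=D_n(G)$. Assumption 1 implies \eqref{lip} near $\bt_0$, so Theorem~\ref{T2}(b) gives the tightness of $\sqrt n(\hat D_n-d(F))$.

Conversely, let $\Lambda(G)=\infty$. Then $G$ has unbounded support, and the bounded compactly supported functions form an infinite-dimensional subspace of $\mathrm L^2(G)$. Choose a non-zero $f$ in it, orthogonal to the coordinates of $\bPsi$ and with $|f|\le1/2$. Then $F_0=(1+f)\cdot G$ is an anchor, and all members of $\cN(F_0,1/2)$ have finite variance. Since $\sqrt n\,r_n(G)\to\infty$, we can take $\delta_n=o(r_n(G))$ with $\sqrt n\,\delta_n\to\infty$. Corollary~\ref{C1} shows that (ii) fails.

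It remains to prove \eqref{clt}. Let $\varsigma=\sgn(F-G)$ and $\Gn=\sqrt n(\Fn-F)-\sqrt n(G(\hat\bt_n)-G)$. By Assumptions 1 and 2,
\[
\int\varsigma\,\Gn=n^{-1/2}\sum_i\Upsilon(X_i)+o_\P(1).
\]
The variable $\Upsilon(X)$ is centred, and it is square integrable because $\int|1_{\{x\le t\}}-F(t)|\dd t=\E|x-X|$. So it suffices to show that $\int\mathcal R_n\to0$ in probability, where
\[
\mathcal R_n=\sqrt n\bigl\{|\Fn-G(\hat\bt_n)|-B_n(\cdot\,;G(\tilde\bt_n))-|F-G|\bigr\}-\varsigma\,\Gn .
\]
We may work on the event $\Omega_n$ that $\sqrt n\|\hat\bt_n-\bt_0\|\le M$ and $\sqrt n\|\Fn-F\|_\infty\le M$, for a fixed large $M$. Fix $\delta>0$ and put $H=\{|F-G|\le\delta\}$. Its complement $H^c$ is bounded.

\smallskip\noindent\textit{The integral over $H^c$.}
For $t\in H^c$, the function
\[
y\mapsto|\sqrt n(F(t)-G(t))+y|-\sqrt n\,|F(t)-G(t)|-\varsigma(t)y
\]
is 2-Lipschitz and vanishes for $|y|\le\sqrt n\,\delta$. On $\Omega_n$, $\Gn$ is within $o(1)$ in $\mathrm L^1$ of a function bounded by $M(1+\|\Gd\|)$, which is integrable on $H^c$. By dominated convergence, the terms of $\mathcal R_n$ other than the correction integrate to $o(1)$ over $H^c$.

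For the correction, use \eqref{kernel}, $N_j\le J$, $h\le n^{-1/2}$ and \eqref{peetre}. On $H^c$,
\[
\sqrt n\,|B_n(\cdot\,;G(\tilde\bt_n))|\le\frac{CJ^{1/4}}{1+\sqrt n\,|\Fn-G(\tilde\bt_n)|}\le CJ^{1/4}\,\frac{1+M+\sqrt n\,|G(\tilde\bt_n)-G|}{\sqrt n\,\delta}.
\]
Its integral over $H^c$ is $O(J^{1/4}/\sqrt n)$.

\smallskip\noindent\textit{The integral over $H$.}
Define
\[
\omega(\delta)=\|a^H\|_\star+\int_H\|\Gd\|+\Bigl\{\E\Bigl(\int_H|1_{\{X\le t\}}-F(t)|\dd t\Bigr)^2\Bigr\}^{1/2}.
\]
Both $\sqrt n\,\E|\int_H(\Fn-F)|$ and $\sqrt n\,\E|\int_H\varsigma(\Fn-F)|$ are at most $\omega(\delta)$. Let $C'$ denote constants independent of $n$ and $\delta$. By Assumption 1 and Lemma~\ref{Lstab}, uniformly over $\sqrt n\|\bt-\bt_0\|\le M+\sqrt k$ and for large $n$,
\[
\sqrt n\int_H|G(\bt)-G|+\sqrt n\,r_n(G(\bt),H)\le C'\omega(\delta)+o(1),\qquad \sqrt n\,r_n(G(\bt))\le C' .
\]
Sum over the grid $\Gamma_n$ as in the proof of Theorem~\ref{T2}(b), now using Theorem~\ref{TA}. This gives
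\[
\limsup_n\E\Bigl[\Bigl|\int_H\mathcal R_n\Bigr|1_{\Omega_n}\Bigr]\le C'\{\omega(\delta)+\omega(\delta)^{1/8}\}.
\]

We finish by showing that $\omega(\delta)\to0$. As $\delta\downarrow0$, $H$ decreases to $\{F=G\}$. Almost everywhere on this set, $F=G\in\{0,1\}$. Also $\Gd=\mathbf 0$ almost everywhere on it, because there $G(\bt_0+\mathbf h)-G$ has a fixed sign for all $\mathbf h$. By dominated convergence, the last two terms of $\omega(\delta)$ and each $a_j^H$ tend to zero. Since $a_j^H\le a_j\to0$ as $j\to\infty$, we get $\|a^H\|_\infty\to0$. Finally, by (i),
\[
\|a^H\|_\star\le\sum_i\frac{\min\{a_i^\downarrow,\|a^H\|_\infty\}}{\sqrt{\log(ei)}}\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P2}]
Write $G=G_0$, $r_n=r_n(G)$ and $s_n=s_n(G)$, and let $F_0=G$ outside $[-R,R]$. We have $n^{-1/2}=O(r_n)$, and $\rho_n(F_0)=O(r_n)$ by Theorem~\ref{T2}(c). The assertion on $\hat D_n$ follows from Theorem~\ref{T2}(b).

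Up to errors $O_\P(n^{-1/2})$, the statistic $\hat d_n$ and its bootstrap version equal $V=\|\Fn-G\|_1$ and $V^*=\|\Fn^*-G\|_1$. Let $\E^*$ denote expectation given the sample. Lemma~\ref{Lfluct}(a) with $f(x)=x$ applies to $V$, to $\E^*V^*$, and conditionally to $V^*$. If $M_i$ are the resampling counts, then $\E M_i^2\le2$, so (I2), Jensen's inequality and (I3) give
\[
\E\Bigl|n^{-1}\sum_iM_i(X_i-\E X)\Bigr|\le C\rho_n(F_0).
\]
Thus $\E\rho_n(\Fn)\le C\rho_n(F_0)$, and $\E|V-\E V|+\E|V^*-\E V^*|=O(r_n)$. By Markov's inequality, applied conditionally for the quantile,
\[
\hat d_n=\E V+O_\P(r_n),\qquad \epsilon^{*(\alpha)}=\E V^*+O_\P(r_n).
\]

The set $[-R,R]\cup A_J$ contributes $d(F_0)+O(r_n)$ to both $\E V$ and $\E V^*$. On its complement $H$ we have $F_0=G$. There (I4) and a variance computation give
\[
\E|\Fn-G|\ge\sqrt{2/\pi}\,h-1/n,\qquad \E|\Fn^*-G|\le\sqrt2\,h .
\]
Moreover, $|H|/n=O(r_n)$ by \eqref{length}, and $\int_Hh\ge s_n/\sqrt2-O(r_n)$. Therefore
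\[
\hat d_n\ge d(F_0)+\frac{s_n}{\sqrt\pi}-O_\P(r_n),\qquad 2\hat d_n-\epsilon^{*(\alpha)}\ge d(F_0)+\Bigl(\frac2{\sqrt\pi}-1\Bigr)s_n-O_\P(r_n).
\]
The result follows because $2/\sqrt\pi-1>1/10$, $z_\alpha<0$ and $r_n=o(s_n)$.
\end{proof}

\end{document}
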